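# ON THE COMPLEXITY OF THE CYCLIC ELZINGA-HEARN ALGORITHM AND THE ROUND-ROBIN SIMPLEX RULE IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

> The cyclic Elzinga-Hearn algorithm reads a list of $n$ points in $\mathbb R^d$ repeatedly, and makes an exchange at every point that the current ball does not cover. For each fixed $d\ge4$ we construct a list, with integer coordinates of $O(\log n)$ digits, and a starting basis for which it makes $\Omega(n^{d-2})$ exchanges. We also prove that, for fixed $d$ and every input, one uniformly random shuffle of the list reduces the expected number of passes to a constant. Both results have counterparts for Cunningham's round-robin rule on linear programs with a fixed number of equations, the second for nondegenerate programs with a finite optimum.

**Introduction.** The 1-center problem asks for the smallest ball covering $n$ demand points. The method of Elzinga and Hearn [8] keeps only the few points that determine the current ball, and repeatedly exchanges an uncovered point into this group. Drezner and Shelah [7] studied the planar version in which the farthest point enters. They proved that it can take $\Omega(n^2)$ time, but takes only $O(nL^2)$ time on integer coordinates of $L$ digits.

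Finding the farthest point costs a whole scan for one exchange. The simplest alternative is to go around the list and take each uncovered point as it comes. In linear programming this is the round-robin, or least recently considered, rule of Cunningham [5]. It gives every point its turn in every pass, so one might hope for a polynomial bound whose degree does not depend on the dimension.

Avis and Friedmann [2] proved an exponential lower bound for this rule. In their programs the number of equations grows with the number of variables, so the question for fixed dimension is left open. The fixed-dimensional bounds of Amenta and Ziegler [1] concern other rules, on polytopes with few dimensions and many facets.

On the positive side, linear time is achieved by prune-and-search [11], and in expectation by recursion or reweighting [3, 10, 14]. For plain exchange, Gärtner et al. [9] proved expected linear time for programs with two equations, using a fresh random choice at every step. Milatz [12, 13] lists the behavior of that random rule as open from three equations on, and gives a lower bound for its number of pivots. We know of no such analysis for one random order that is used over and over.

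In this paper we determine the worst case of the cyclic algorithm up to an additive constant in the exponent. For fixed $d\ge4$ its time is $\Omega(n^{d-2})$, even with coordinates of $O(\log n)$ digits, and it is $O(n^{d+2})$, the cost of complete enumeration. For the simplex method with $r\ge5$ equations the lower bound is $\Omega(n^{r-3})$ pivots.

We then show that the order of the list is the only cause of this behavior. After one shuffle the expected time is $O(n)$ in every fixed dimension, for every input, even if the starting basis is chosen by someone who has seen the shuffle. None of our results concerns the farthest-point rule.

**The algorithm.** Let $C(S)$ be the smallest ball covering a nonempty set $S$ of demand points. A *basis* is a nonempty set $B$ such that no proper subset has the same smallest ball. It has at most $r=d+1$ points, all on the boundary of $C(B)$. From now on, a *ball* means $C(B)$ for some basis $B$.

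*The Cyclic Elzinga-Hearn Algorithm.*

*Step* (1) Choose a starting basis $B$.

*Step* (2) For $j=1,\dots,n$: if $p_j$ is outside $C(B)$, replace $B$ by a basis $B'\subseteq B\cup\{p_j\}$ with $C(B')=C(B\cup\{p_j\})$.

*Step* (3) If Step 2 made no exchange, stop with $C(B)$. Otherwise go to Step 2.

One execution of Step 2 is a *pass*. For fixed $d$ it takes $O(n)$ arithmetic operations. The radius grows at each exchange and there are $O(n^{d+1})$ bases, so the total time is $O(n^{d+2})$.

The *round-robin rule* applies the same steps to a linear program $\max\{c^T\lambda: A\lambda=b,\ \lambda\ge0\}$ with $r$ independent equations, starting at a feasible basis. It pivots on each column whose reduced cost is positive when the column is read.

Suppose that the program has a finite optimum and is nondegenerate, that is, every feasible basis has positive basic variables. We can then use one vocabulary for both problems. Points are columns, and bases are feasible bases. If $S$ contains a basis, $C(S)$ is the optimal dual solution of the program restricted to $S$; it is unique by complementary slackness. Its radius is its objective value. It covers the columns of nonpositive reduced cost, and its boundary consists of those of reduced cost zero.

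LEMMA 1. *In both problems the following hold.*

(a) *If $S$ contains a basis $B$ and $C(B)$ covers $S$, then $C(S)=C(B)$.*

(b) *If $C(B)$ has a larger radius than a ball $C$, then $B$ contains a point not covered by $C$.*

(c) *Every nonempty family of balls has a subfamily of at most $r+1$ members with the same common boundary points.*

PROOF. Parts (a) and (b) follow from the minimality and uniqueness of $C(S)$. For (c), the map $p\mapsto(p,|p|^2)$ turns spheres into sections by affine hyperplanes of $\mathbb R^r$. In the linear program, boundaries are sections by linear hyperplanes in the space $\mathbb R^{r+1}$ of vectors $(A_j,c_j)$. In either case an intersection of hyperplanes is the intersection of at most $r+1$ of them. ∎

**A linear program that counts.** As in [2], we make the pivots run a counter. Here, however, a digit with $\Theta(n)$ values must cost only one equation.

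We use a continuous multiple-choice knapsack problem. Its columns are divided into groups $G_1,\dots,G_g$. Column $j$ is a pair $(a_j,c_j)$, called its *abscissa* and *height*, and $\lambda_j$ is its *weight*:

$$\max\ \sum_j c_j\lambda_j\quad\text{subject to}\quad \sum_{j\in G_i}\lambda_j=1\ \ (1\le i\le g),\qquad \sum_j a_j\lambda_j=0,\qquad\lambda\ge0.\tag{1}$$

There are $g+1$ equations. A basis has one column in each group, and in one group a second column with a different abscissa. The *slope* $z$ of the basis is the slope of the line through this pair. If $(a',c')$ is a basic column in the group of $(a,c)$, the reduced cost of $(a,c)$ is

$$(c-c')-z(a-a').\tag{2}$$

In particular, a column directly above a basic column of its group enters and replaces that column.

The list may contain several *copies* of a column in the same group; we count a column as a copy of itself. A run is *strict* if all its bases have positive weights, and every column read has a nonzero reduced cost unless it is a copy of a basic column.

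Fix $m\ge1$ and $N\ge2$. We use $g=m+3$ groups: registers $0,1,\dots,m$, a control and a clock. Registers $1,\dots,m$ hold digits in base $N$, and register $0$ balances their sum. The clock has very small abscissas. A single entering column can therefore gain only a very small weight, and the clock soon expels it. A digit changes only when a register column and a matching control column enter one after the other.

*Registers.* Put
$$K_0=0,\qquad K_{k+1}=NK_k+4,\qquad \eta=\frac1{4mN^2}.$$
The range of register $0$ is $\{-mN,\dots,0\}$, and that of the others is $\{0,\dots,N\}$. The value $x$ of register $l$ is represented by the column
$$P_l(x)=(x,\ K_lx+\eta x^2).$$

*Control.* Its columns, for $1\le k<m$, are
$$Q_0=(0,0),\qquad Q_1^k=(1,\ K_k+1),\qquad Q_2^k=(0,\ -(N-1)K_k-2),$$
$$Q_3=(N-1,-1),\qquad Q_4=(-1,-3),\qquad Q_5=(0,-2),\qquad Q_6=(1,-1).$$

*Moves.* A move is meant to add $\delta$ to register $l$ while taking the control from $Q$ to $Q'$. There are six kinds.

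| Move | $l$ | $\delta$ | Sources $x$ | $Q\to Q'$ |
|---|---|---|---|---|
| 1 | $k$ | $-1$ | $N$ | $Q_0\to Q_1^k$ |
| 2 | $k+1$ | $1$ | all | $Q_1^k\to Q_2^k$ |
| 3 | $k$ | $-(N-1)$ | $N-1$ | $Q_2^k\to Q_3$ |
| 4 | $0$ | $N-1$ | all | $Q_3\to Q_0$ |
| 5 | $1$ | $1$ | all | $Q_0\to Q_4$ |
| 6 | $0$ | $-1$ | all | $Q_4\to Q_5$ |

Here "all" means every $x$ for which $x$ and $x+\delta$ are in the range of the register. These sources are taken in decreasing order if $\delta>0$, and in increasing order if $\delta<0$. Substitution shows that in every row

$$a(Q')-a(Q)=-\delta,\qquad c(Q')-c(Q)+K_l\delta=1.\tag{3}$$

*The list.* Write down Moves 1–4 for $k=1$, then for $k=2$, and so on up to $k=m-1$. Follow them by Moves 5 and 6. Each source of each move gives one *instruction*. Number the instructions $1,\dots,L-1$. If instruction $i$ has source $x$, put
$$z_i=K_l+\eta\left(2x+\delta-\tfrac12\operatorname{sgn}\delta\right),$$
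and put $z_L=0$.

Let $Z$ be the least integer bounding all $|z_i|$ and the absolute slopes of all nonvertical lines through two distinct columns of one register or of the control. Let
$$D=\frac1{12L},\qquad \tau=\frac D{4Z}.$$
The $i$th *setting*, for $1\le i\le L$, consists of the three clock columns

$$(\tau,\ (3i-1)D),\qquad(-\tau,\ 3iD),\qquad(\tau,\ 3iD+2\tau z_i).\tag{4}$$

Instruction $i$ contributes five entries to the list: the $i$th setting, then $P_l(x+\delta)$, then $Q'$. The list ends with the $L$th setting followed by

$$Q_6,\qquad(-\tfrac12,0),\qquad Q_0,\qquad(-\tau,0),\tag{5}$$

where the second and fourth entries belong to the clock. There are $(m^2+1)N+4(m-1)$ instructions, so the list has at most $5g^2N$ entries.

A *configuration* is a choice of one column from each register and from the control, with abscissas adding up to zero. A basis containing these columns is called:

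- *resting* if its other two columns are clock columns with abscissas $\tau$ and $-\tau$, each of weight $1/2$;
- *pending* if its other two columns are an *extra* nonclock column of weight $\tau/|\Delta|$ and a clock column with abscissa $-\tau\operatorname{sgn}\Delta$. Here the nonzero integer $\Delta$ is the abscissa of the extra column minus that of the configuration's column in the same group.

Such a basis *represents the configuration at level $i$* if its slope satisfies $|z|\le Z$ and its clock heights are within $D/2$ of $3iD$.

LEMMA 2. *Suppose the basis represents a configuration at level $i-1$. Reading the $i$th setting makes three pivots, and gives a resting basis of slope $z_i$ that represents the same configuration at level $i$.*

PROOF. Suppose a clock column enters a pending basis on the side opposite to the basic clock column. The weight of the extra column reaches zero when the two clock weights reach $1/2$. So the extra column leaves and the basis becomes resting.

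By (2), the first column of (4) has reduced cost at least $3D/2-2\tau Z=D$. It replaces the basic clock column of abscissa $\tau$ if there is one, and otherwise expels the extra column. The basis is now resting, or it is pending with clock abscissa $\tau$ and unchanged slope.

In the resting case, the second column replaces the clock column directly below it. In the pending case its reduced cost is $D+2\tau z\ge D/2$, and it expels the extra column. Finally, the third column lies directly above the first, because $2\tau|z_i|\le D/2$. It replaces the first, and the slope becomes $z_i$. ∎

LEMMA 3. *Suppose a nonclock column $P$ enters a resting basis, and its abscissa minus that of the basic column in its group is $\Delta\ne0$. The result is a pending basis for the same configuration, with extra column $P$.*

*Suppose that next a column $Q'$ of another nonclock group enters, with abscissa difference $-\Delta$ from the basic column $Q$ of that group. The result is a pending basis for the configuration in which both $P$ and $Q'$ have replaced their predecessors.*

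PROOF. When $P$ has weight $t$, the mean abscissa of the clock is $-t\Delta$. So a clock column leaves at $t=\tau/|\Delta|<1$.

When $Q'$ then has weight $t$, the weight of $P$ is $\tau/|\Delta|+t$. So the predecessor of $P$ leaves at $t=1-\tau/|\Delta|$. The column $Q$ remains with weight $\tau/|\Delta|$ and becomes the extra column. ∎

Thus an instruction in which at most one of the last two columns enters, with a nonzero abscissa difference, leaves the configuration unchanged.

LEMMA 4. *Suppose that at the start of a move the basis represents a configuration at the level preceding the move's first instruction. Let register $l$ hold $y$.*

(a) *If the control is $Q$ and $y$ is a source, the move changes $y$ to $y+\delta$ and $Q$ to $Q'$, and changes nothing else in the configuration.*

(b) *If the control is $Q_0$, then Moves 2, 3 and 4 do not change the configuration. Neither does Move 1 if $y<N$.*

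*In these cases the run is strict.*

PROOF. Consider the instruction with source $x$. By Lemma 2 and (2), the reduced cost of $P_l(x+\delta)$ against $P_l(y)$ is

$$\eta\,(x+\delta-y)\left(y-x+\tfrac12\operatorname{sgn}\delta\right).\tag{6}$$

It is positive exactly when $y$ lies between $x$, included, and $x+\delta$, excluded. It vanishes only for $y=x+\delta$, when the column is a copy of a basic one.

Whether or not this column enters, the slope at which $Q'$ is read is within $2\eta mN=1/(2N)$ of $K_l$. Control abscissas differ by at most $N$. Hence the reduced cost of $Q'$ is within $1/2$ of its value at slope $K_l$.

(a) While the control is $Q$, the column $Q'$ enters, by (3). For the sources that precede $y$, (6) is negative because of the order of the sources, so the configuration is unchanged. For $x=y$ both columns enter, and Lemma 3 gives the stated change. In the remaining instructions $Q'$ is a copy of a basic column and does not enter, so there is no further change.

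(b) In Move 1 with $y<N$, (6) is not positive, and only $Q_1^k$ enters. In Moves 2 and 3, the reduced costs of $Q'$ against $Q_0$ at slope $K_l$ are $-(N-1)K_k-2$ and $-(N-1)K_k-1$, so $Q'$ does not enter. In Move 4, $Q'$ is a copy of a basic column. ∎

The clock has risen during the pass. The last four entries bring it back, although every pivot increases the objective.

LEMMA 5. *If the control is $Q_5$ after the $L$th setting, reading (5) gives a basis that represents the same register values, with control $Q_0$, at level $0$. These steps are strict.*

PROOF. The basic clock columns are $(\pm\tau,1/4)$ and the slope is $0$. Four pivots follow.

1. $Q_6$ has reduced cost $1$. By Lemma 3 the column $(\tau,1/4)$ leaves, and the slope becomes $1$.
2. $(-1/2,0)$ has reduced cost $1/4-\tau>0$. It replaces $(-\tau,1/4)$, and the weight of $Q_6$ rises to $1/2$.
3. $Q_0$ lies directly above $Q_5$ and replaces it. The slope becomes $-1$.
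4. $(-\tau,0)$ has reduced cost $1/2-\tau>0$. It replaces $(-1/2,0)$, and the weight of $Q_6$ falls to $\tau$.

The final basis is pending, with extra column $Q_6$. ∎

THEOREM 1. *For $m\ge1$ and $N\ge2$, the above program has $m+4$ equations and at most $5(m+3)^2N$ columns. From a suitable feasible basis, the round-robin rule has a strict run of $N^m$ passes, each with at least $N$ pivots. Hence, for fixed $r\ge5$, the rule can need $\Omega(n^{r-3})$ nondegenerate pivots on programs with $r$ equations and at most $n$ variables.*

PROOF. Start with the columns $P_l(0)$ for all $l$, together with $Q_0$, $Q_6$ and the clock column $(-\tau,0)$. Write $x_l$ for the value of register $l$. We claim that after $t\le N^m$ passes the basis represents, at level $0$, a configuration with control $Q_0$ and
$$\sum_{k=1}^m x_kN^{k-1}=t,\qquad x_1\le N,\qquad x_2,\dots,x_m<N.$$
This holds for $t=0$. Assume it for some $t<N^m$, and consider Moves 1–4 for $k=1,\dots,m-1$ in turn.

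If $x_k<N$, they change nothing, by Lemma 4(b). If $x_k=N$, all four take effect, by Lemma 4(a). They set $x_k$ to $0$, add $1$ to $x_{k+1}$, add $N-1$ to $x_0$, and return the control to $Q_0$. The required sources exist: $x_{k+1}$ was less than $N$, and the new $x_0$ is minus the sum of the new digits. The number represented is still $t$.

After these carries all digits are less than $N$; for $x_m$ this follows from $t<N^m$. Moves 5 and 6 now add $1$ to $x_1$, subtract $1$ from $x_0$ and leave the control at $Q_5$. Lemmas 2 and 5 complete the induction. By Lemma 2 every pass has at least $3L\ge N$ pivots. ∎

**The $\Omega(n^{d-2})$ example.** We now turn the columns into demand points. Obtaining linear programs as limits of quadratic problems is a familiar idea; Disser and Mosis [6] transfer simplex runs to Wolfe's method. The group structure of (1) lets us work in dimension exactly $g$.

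LEMMA 6. *Consider a strict run of the round-robin rule on a program (1) with $g\ge2$ groups and $n$ columns, with a pivot in every pass. There are $n$ distinct points in $\mathbb R^g$, one for each column, and a starting basis, such that the cyclic Elzinga-Hearn algorithm makes an exchange whenever the run makes a pivot.*

*If $g$ is fixed and the data are fractions with numerators and a common denominator of size $n^{O(1)}$, the coordinates can be integers of $O(\log n)$ digits.*

PROOF. Fix rational unit vectors $u_1,\dots,u_g\in\mathbb R^{g-1}$ that form a simplex with the origin in its interior. Write $\sum\omega_iu_i=0$, with $\omega_i>0$ and $\sum\omega_i=1$. For a small $\kappa>0$, give the $j$th column, in group $i$, the point

$$p_j=\left((1+\rho_j)u_i,\ \frac{\kappa a_j}{\omega_i}\right),\qquad \rho_j=-\frac{\kappa^2a_j^2}{2\omega_i^2}+\frac{\kappa^3c_j}{2\omega_i}+\kappa^4j.\tag{7}$$

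These points are distinct, and $|p_j|^2=1+\kappa^3c_j/\omega_i+O(\kappa^4)$.

Let $M$ be the linear map of $\mathbb R^{g+1}$ that sends $e_i$ to $\omega_i(1,u_i,0)$ for $i\le g$ and fixes $e_{g+1}$. It is invertible, and it sends the right-hand side $b$ of (1) to $(1,0,0)$. For $p=(\xi,\zeta)\in\mathbb R^{g-1}\times\mathbb R$, put $\hat p=M^{-1}(1,\xi,\zeta/\kappa)$. As $\kappa\to0$, the vector $\omega_i\hat p_j$ tends to the column $A_j$ of the matrix of (1).

Let $B$ be a basis of the run, with its columns possibly replaced by copies. For small $\kappa$ its $g+1$ points are affinely independent. The sphere through them is the zero set of a function
$$\pi_B(p)=|p|^2-1-\kappa^3\,y\cdot\hat p,$$
which is positive exactly outside the sphere. We have

$$\omega_i\,\pi_B(p_j)/\kappa^3=c_j+O(\kappa)-y\cdot\omega_i\hat p_j.\tag{8}$$

This vanishes on $B$. Hence $y$ tends to the dual solution of $B$, and (8) tends to the reduced cost of column $j$.

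The center $X$ of the sphere is $O(\kappa^2)$, so $\hat X\to b$. Its barycentric coordinates in $B$ therefore tend to the positive numbers $\omega_i\lambda_j$. So $B$ is a basis of the 1-center problem, and this sphere bounds $C(B)$.

Now follow the run. For small $\kappa$, a column that is not a copy of a basic column is uncovered exactly when its reduced cost is positive. If it enters and gives the basis $B'$, the leaving column has negative reduced cost at $B'$. Its point is thus interior to $C(B')$, and $B'$ is the only possible result of the exchange.

A copy $h$ of a basic column $j$ may also be uncovered. In that case let $B'$ be $B$ with $h$ in place of $j$. The function $\pi_B-\pi_{B'}$ is affine, vanishes at the $g$ common points and is positive at $p_h$. The barycentric coordinate of $p_h$ at $p_j$ tends to $1$, so this function is also positive at $p_j$. Hence $\pi_{B'}(p_j)<0$, and the exchange merely replaces $j$ by its copy. The two runs therefore agree up to copies.

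Each condition used is decided by the signs of polynomials in $\kappa$ whose degrees are bounded in terms of $g$. Under the last hypothesis, their coefficients can be scaled to integers of size $n^{O(1)}$. Such a polynomial has constant sign on $(0,n^{-q}]$ for a sufficiently large constant integer $q$. Take $\kappa=n^{-q}$ and clear the denominators in (7). ∎

THEOREM 2. *Let $d\ge4$, $n\ge10d^2$ and $N=\lfloor n/(5d^2)\rfloor$. There are a list of $n$ distinct points in $\mathbb R^d$ and a starting basis for which the cyclic Elzinga-Hearn algorithm makes at least $N^{d-3}$ passes and $N^{d-2}$ exchanges. For fixed $d$ the coordinates can be integers of $O(\log n)$ digits.*

PROOF. Apply Lemma 6 to Theorem 1 with $m=d-3$. Before the denominators are cleared, all balls of the run are close to the unit ball. Fill the list up to length $n$ with points $je_1/(2n)$, where $1\le j\le n$. These are covered throughout the run. ∎

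Note that Theorem 2 excludes every time bound of the form $f(d)$ times a fixed polynomial in the input length.

In dimensions two and three a smaller example gives $\Omega(n^2)$ time. Let one group be $\{(0,0)\}$, and let the other consist of $R_t=((-3)^t,t)$ for $0\le t\le n-2$. List the even $t$ in increasing order and then the odd $t$, and start with $R_0$ and $R_1$ basic. The columns above the line through $R_t$ and $R_{t+1}$ are $R_{t+2},R_{t+4},\dots$, and the other nonbasic columns are strictly below it. So a pass makes at most two pivots, each of which advances $t$ by one, and Lemma 6 applies with $g=2$.

**One shuffle.** This section treats the 1-center problem and nondegenerate linear programs with a finite optimum together. We use only Lemma 1 and two properties of an exchange: the radius grows, and only the point being read can join the basis. Demand points need not be in general position. All constants depend only on $r$.

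Give each point an independent uniform position $u$ on the circle $\mathbb R/\mathbb Z$, and read it at the times $u,u+1,u+2,\dots$. This produces a uniformly random order, and a pass takes one unit of time. After the first pass no randomness is left. We therefore find properties of the positions that make *every* run short.

Let $V(C)$ be the set of points not covered by a ball $C$, and let $v(C)=|V(C)|$. Say that a set $S$ *spans $C$ over* a set $F$ if $C$ covers $F$ and $F\cup S$ contains a basis $B$ with $C(B)=C$. A *$p$-sample* contains each point independently with probability $p$. The next lemma is the sampling argument of Clarkson and Shor [4].

LEMMA 7. *Let $0<p\le1$ and $2ps\ge1$, and fix $F$. The expected number of balls with $v(C)\le s$ that a $p$-sample spans over $F$ is at most $2(2ps)^r$. In particular, for $s\ge1$ at most $2(2s)^r$ balls have $v(C)\le s$.*

PROOF. Keep each point of the sample $S$ with probability $\theta=1/(2ps)$. This gives a $1/(2s)$-sample $S'$. A basis has at most $r$ points, so
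$$\Pr(S'\text{ spans }C\text{ over }F)\ge\theta^r\Pr(S\text{ spans }C\text{ over }F).$$
Spanning depends only on the points that $C$ covers. It is therefore independent of the event $S'\cap V(C)=\emptyset$, whose probability is at least $1/2$. If both events occur, then $C(F\cup S')=C$ by Lemma 1(a), and this can hold for only one $C$. Summing over $C$ gives the first claim. For the second, take $p=1$ and $F=\emptyset$. ∎

Put
$$\epsilon=\tfrac14(8r)^{-r},\qquad \alpha_j=(8r)^j\epsilon\quad(0\le j\le r),$$
so that $\alpha_r=1/4$. Let $v_0$ be a sufficiently large integer constant. For each integer $v\ge v_0$ and each $\alpha\in\{\alpha_0,\dots,\alpha_{r-1}\}$ we define the following objects. None of them depends on the positions.

- The *windows* are $\lfloor v^{1-\alpha}/3\rfloor$ equal arcs that partition the circle. Their length $\ell$ is between $3v^{\alpha-1}$ and $4v^{\alpha-1}$.
- A ball is *light* if $v(C)\le v^{1+4\alpha}$.
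- A *frame* is the set of points lying on the boundaries of all balls of some nonempty family of light balls. By Lemmas 1(c) and 7 there are $v^{O(1)}$ frames.
- For a frame $F$, the *mass* of a light ball is the probability that a $2\ell$-sample spans it over $F$. By Lemma 7 the total mass is $O(v^{5r\alpha})$.

For each frame, sort the light balls by radius, breaking ties in a fixed way. Cut this sequence greedily into *blocks*. A block is either a maximal stretch of total mass at most $1/2$, called *small*, or a single ball of larger mass. Any two consecutive blocks have total mass more than $1/2$, so there are $O(v^{5r\alpha})$ blocks.

We say that a window spans a ball if the set of points positioned in it does. Call $v$ *good* if the following conditions hold.

(G1) For each ball with $v(C)=v$, every open arc of length $v^{\epsilon-1}$ contains a point of $V(C)$.

(G2) For each ball with $v(C)=v$, every arc of length $1/v$ contains at most $v^\epsilon$ points of $V(C)$.

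(G3) For each $\alpha$, each frame $F$ and each of its small blocks, there are no $\lceil v^\epsilon\rceil$ cyclically consecutive windows each of which spans a ball of that block over $F$.

LEMMA 8. *The probability that $v$ is not good is at most $v^{O(1)}\exp(-v^\epsilon/4)$.*

PROOF. By Lemma 7, conditions (G1) and (G2) concern $O(v^r)$ balls. Fix one of them.

For (G1), cut the circle into $\lceil3v^{1-\epsilon}\rceil$ equal arcs. Every open arc of length $v^{\epsilon-1}$ contains one of these. Each of them misses $V(C)$ with probability at most $\exp(-v^\epsilon/4)$.

For (G2), every arc of length $1/v$ lies in one of the $v$ arcs $[i/v,(i+2)/v]$. The number $Y$ of points of $V(C)$ in such an arc satisfies $\mathbb E\,2^Y=(1+2/v)^v\le e^2$. Thus $\Pr(Y>v^\epsilon)\le e^22^{-v^\epsilon}$.

For (G3), there are $v^{O(1)}$ choices of $\alpha$, the frame, the block and the first window. The $\lceil v^\epsilon\rceil$ windows have total length at most $1/2$. Reveal their contents one at a time. Given the earlier windows, each remaining point falls in the next one independently, with probability at most $2\ell$. Spanning is preserved when points are added. So the conditional probability of spanning a ball of the block is at most the mass of the block, which is at most $1/2$. All the windows do so with probability at most $2^{-v^\epsilon}$. ∎

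The next lemma involves no probability. Its use of Lemma 1(b) goes back to Clarkson [3]. Measuring progress by halvings of the number of uncovered points follows the analyses for two equations in [9, 12].

LEMMA 9. *Suppose that $v^*\ge v_0$ and that all integers $v\ge v^*$ are good. Let $0\le j\le r$ and $s\ge v^*$. Consider any run and any time interval $J$ throughout which a fixed set $R$ of $r-j$ points stays in the basis, and at least $s$ points are uncovered. Then*

$$|J|\le s^{\alpha_j-1}.\tag{9}$$

PROOF. By (G1), a ball with $v(C)\ge v^*$ remains current for time at most $v(C)^{\epsilon-1}$. For $j=0$ the basis is $R$ throughout $J$, so (9) follows.

Let $j\ge1$, assume the lemma for $j-1$, and put $\alpha=\alpha_{j-1}$. We may take $J$ to be closed. Divide it into *phases*. A phase that begins with a ball $C_0$ lasts until at most $v(C_0)/2$ points are uncovered, or until $J$ ends.

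Fix a phase, put $v=v(C_0)$, and use the windows and light balls defined for $v$ and $\alpha$. Regard the windows as repeating time intervals. At least $\max(v^*,v/2)$ points are uncovered during the phase. By the induction hypothesis and the first sentence of the proof,

$$\text{within the phase, no ball, and no basic point outside }R,\text{ lasts longer than }2v^{\alpha-1}.\tag{10}$$

*Every window contains a light ball.* Let $W$ be a window contained in the phase, and let $W'$ be its final part of length $1/v$. We have $\ell-1/v>2v^{\alpha-1}$. By (10), at every time in $W'$ the radius exceeds that of $C_0$, and every basic point outside $R$ has entered during $W$.

By (G2), the readings of points of $V(C_0)$ cut $W'$ into at most $v^\epsilon+1<v^{2\alpha}$ pieces. So $W'$ contains a closed interval $J'$, of length more than $v^{-1-2\alpha}$, in which no point of $V(C_0)$ is read.

By Lemma 1(b), the basis at the end of $J'$ contains a point $h\in V(C_0)$. This point was basic throughout $J'$. It is not in $R$, because $C_0$ covers $R$. If no light ball were current during $J'$, the induction hypothesis for $R\cup\{h\}$ would give
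$$|J'|\le v^{(1+4\alpha)(\alpha-1)}\le v^{-1-2\alpha},$$
where we used $\alpha\le1/4$. This is a contradiction. Hence some light ball $C_W$ is current at a time in $W'$.

*The phase contains few windows.* Suppose it contains at least one. Let $F$ be the frame determined by all the balls $C_W$ of the phase. It contains $R$. The basis that gave $C_W$ consists of $R$ and points read during $W$, so $W$ spans $C_W$ over $F$.

By (10) the balls $C_W$ are distinct, so their radii strictly increase with time. The windows whose balls belong to any one block are therefore consecutive. By (G3) a small block accounts for fewer than $\lceil v^\epsilon\rceil$ of them, and any other block accounts for at most one. Hence the phase contains $O(v^{5r\alpha+\epsilon})$ windows, and its length is
$$O(v^{\beta-1}),\qquad\text{where }\beta=(5r+2)\alpha.$$

*Summing the phases.* The value of $v$ at least halves from one phase to the next, and it is never less than $s$. Since $\beta\le1/4$, the lengths add up to $O(s^{\beta-1})$. Finally, $\alpha_j=8r\alpha\ge\beta+\epsilon$. So this sum is at most $s^{\alpha_j-1}$ when $v_0$ is large enough. ∎

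THEOREM 3. *Let the input be any $n$ points in $\mathbb R^d$, with $r=d+1$, or any nondegenerate linear program with $r$ equations, $n$ columns and a finite optimum. Put the points, or columns, in a uniformly random order, once. Let $T$ be the largest number of passes of the cyclic algorithm over all starting bases and all choices of $B'$ in Step 2. There are constants $c,\gamma>0$, depending only on $r$, such that*
$$\Pr(T>t)\le c\exp(-t^\gamma)\qquad\text{for all }t\ge1.$$
*In particular, $\mathbb ET$ is bounded independently of $n$ and of the input, and the expected time is $O(n)$ for fixed $r$.*

PROOF. Let $v^*$ be the least integer, not less than $v_0$, such that all $v\ge v^*$ are good. By Lemma 8 it is finite with probability one, and for integers $s\ge v_0$,

$$\Pr(v^*>s)\le\sum_{v\ge s}v^{O(1)}\exp(-v^\epsilon/4).\tag{11}$$

Consider any run. By Lemma 7, at most $E=2(2v^*)^r$ balls leave fewer than $v^*$ points uncovered. Each of them is current during at most one time interval. Unless the ball is optimal, that interval has length at most $1$.

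By Lemma 9 with $j=r$ and $R=\emptyset$, the stretch before the first such ball has length at most $1$. So does each stretch between two successive ones. The optimum is therefore reached by time $2E$, and
$$T\le4(2v^*)^r+2.$$
With (11), this proves the theorem for $\gamma=\epsilon/(2r)$. ∎

Note that after the shuffle the algorithm needs no further random choices and stores only its current basis. The constants in Theorem 3 grow very fast with $r$, and we have not tried to make them practical. For the worst order, the exact exponent of $n$ remains open between $d-2$ and $d+2$ for $d\ge4$, and between $2$ and $4$ in the plane.
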